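# TRACKING THE FILL IN A MODIFIED SPARSE CHOLESKY FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an $m$-by-$m$ sparse symmetric positive definite matrix that is updated and downdated under a fixed ordering, we study how quickly the size and the pattern of its Cholesky factor $\mathbf L$ can be followed. Assuming the online matrix-vector (OMv) conjecture, we prove that estimating the number of nonzeros in $\mathbf L$ within a factor $O(m^\delta)$, $0\le\delta<1/4$, takes amortized time $m^{1/4-\delta-o(1)}$ per modification, even when the graph of the matrix is a forest of degree three. For matrices with boundedly many nonzeros per row, a Monte Carlo algorithm attains the exponent $1/4-\delta$, provided the modifications do not depend on its random choices. For $\delta=0$ it achieves any fixed factor $1+\epsilon$. For the same matrices, we maintain the pattern of $\mathbf L$ deterministically in amortized polylogarithmic time per modification and per entry that appears or disappears. Without the restriction on the rows, OMv implies that the $O(m)$ time per change achieved by Davis and Hager has the best possible exponent.

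**Key words.** Cholesky factorization, sparse matrices, matrix updates, symbolic factorization, lower bounds

**AMS subject classifications.** 65F05, 65F50, 68Q17

## 1. Introduction.

This paper gives lower bounds, and algorithms that meet them, for following the symbolic Cholesky factorization of a matrix $\mathbf M$ through changes of the form $\mathbf M\pm\mathbf{ww}^{\mathsf T}$. Davis and Hager [7] modify the factor $\mathbf L$ in time proportional to the number of nonzeros in the columns along one path of the elimination tree. This is optimal for an explicitly stored numerical factor, because in general those numbers change. That argument does not apply to the pattern. The path can hold $\Theta(m^2)$ entries when a single entry appears, and when many appear, one may need only their number. In particular, the size $|\mathcal L|$ of the factor is what signals that the ordering should be replaced [7, section 7.3].

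We obtain the following results, all for a fixed ordering.

1. Under the OMv conjecture, estimating $|\mathcal L|$ within a factor $O(m^\delta)$, $0\le\delta<1/4$, requires amortized time $m^{1/4-\delta-o(1)}$. Computing it exactly requires $m^{1/2-o(1)}$. Both bounds hold for forests of degree three (Theorem 4.3).
2. If the rows of $\mathbf M$ have boundedly many nonzeros and $1\le\rho\le m^{1/4}$, then $|\mathcal L|$ can be estimated within a factor $(1+\epsilon)\rho$ in amortized time $m^{1/4}/\rho$, up to logarithmic factors (Theorem 5.5). The algorithm is Monte Carlo, and the modifications must be independent of its random choices. Under OMv, then, the best product of time and approximation factor has exponent exactly $1/4$.
3. For the same matrices, the entries that enter or leave the pattern can be listed deterministically in amortized polylogarithmic time per modification and per entry (Theorem 6.2). For unrestricted matrices, OMv forces time $m^{1-o(1)}$ (Proposition 4.5).

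The multiple-rank and supernodal successors of [7] also process whole columns along paths of the tree [8, 9]. Gilbert, Ng, and Peyton [13] compute $|\mathcal L|$ from scratch in time almost linear in the number of nonzeros of $\mathbf M$. We know of no earlier sublinear bound per modification, even for an estimate. Fahrbach et al. [11] estimate degrees in the filled graph, and Cummings, Fahrbach, and Fatehpuria [6] give a conditional lower bound for minimum degree ordering, but in both works the matrix is fixed. De Man, Dhulipala, and Gowda [10] maintain single-linkage dendrograms, which are close relatives of elimination trees, with output-sensitive insertions. They do not consider fill.

Our reductions follow the scheme of Henzinger et al. [14]. Our algorithms use size estimation by sampling in the manner of Cohen [5], tree clustering [3, 12], and the logarithmic method of Bentley and Saxe [4]. The step behind the exponent $1/4$ is Lemma 5.3: a sparse factor leaves room for only a few parts of the graph that are expensive to monitor.

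Section 2 fixes the notation, and section 3 relates fill to paths. Section 4 proves the lower bounds. Section 5 estimates the size of the factor, and section 6 maintains its pattern. Section 7 lists the remaining questions.

## 2. Notation.

We mostly follow [7]. The graph $G$ of $\mathbf M$ has vertices $1,\dots,m$ and an edge for each off-diagonal pair of nonzeros. Its *degree* is its maximum vertex degree. Cancellation in $\mathbf L$ is ignored. The pattern $\mathcal L_j$ of column $j$ includes $j$, and $|\mathcal L|=\sum_j|\mathcal L_j|$. The parent of $j$ is $\pi(j)=\min\mathcal L_j\setminus\{j\}$, or $0$ for a root. The path $\mathcal P(u)$ consists of $u$ and its successive parents. If $j\in\mathcal P(u)$, then $j$ is an *ancestor* of $u$ and $u$ is a *descendant* of $j$. A bar denotes a value after a modification.

A *modification* inserts or deletes one edge, and $G$ starts with no edges. Every such sequence arises from updates and downdates of $\mathbf{AA}^{\mathsf T}$: start with $\mathbf A=\mathbf I$, and append or remove the column $\mathbf e_u-\mathbf e_v$ for the edge $\{u,v\}$. Conversely, a rank-one change between two matrices of degree at most $k$ has at most $2k+1$ nonzeros in $\mathbf w$, so it amounts to $O(k^2)$ modifications.

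An estimate is *within a factor* $\rho$ if it lies in $[\,|\mathcal L|/\rho,\ \rho|\mathcal L|\,]$. An algorithm has *amortized time* $\tau$ if it handles $t$ modifications, answering after each, in time $m^{O(1)}+t\tau$. We use a random access machine with $\Theta(\log m)$-bit words. The notation $\tilde O$ hides powers of $\log m$ and constants that depend on the fixed parameters $k$ and $\epsilon$.

## 3. Paths and fill.

Let $\beta(x,y)$ be the least $j$ such that some path from $x$ to $y$ has all its vertices, ends included, at most $j$. It is $\infty$ if there is no path. Clearly $\beta(x,z)\le\max\{\beta(x,y),\beta(y,z)\}$. The following facts are classical [17, 18].

**PROPOSITION 3.1.** *For $i>j$, we have $i\in\mathcal L_j$ if and only if some path from $i$ to $j$ has all its interior vertices less than $j$. Moreover, $j\in\mathcal P(u)$ if and only if $\beta(u,j)\le j$.*

Thus the descendants of $j$ form the component of $j$ in the subgraph induced by $1,\dots,j$. For $j\in\mathcal P(u)$ and $i>j$,

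$$i\in\mathcal L_j\iff i\text{ has a neighbor }x\text{ with }\beta(u,x)\le j. \tag{3.1}$$

Davis and Hager show that a modification changes the pattern only along one path [7, Theorem 4.1]. We need a small refinement.

**PROPOSITION 3.2.** *Let $G^+$ be $G^-$ with the edge $\{u,v\}$ added, where $u<v$. The columns in which $\mathcal L^+$ and $\mathcal L^-$ differ form an initial segment, possibly empty, of $\mathcal P^+(u)$.*

*Proof.* If $j\notin\mathcal P^+(u)$, then the descendants of $j$ in $G^+$ do not include $u$. They do not include $v$ either, since $u<v$ is adjacent to $v$. Hence they have the same incident edges in both graphs, and column $j$ is unchanged.

Now let $j\in\mathcal P^+(u)$ satisfy $\mathcal L_j^+=\mathcal L_j^-$. Take a path in $G^+$ that yields an entry of a later column, and cut it at its vertices greater than $j$. A piece that uses the new edge has $u$ in its interior, so by (3.1) both its ends lie in $\mathcal L_j^+=\mathcal L_j^-$. These ends are therefore joined in $G^-$ through vertices at most $j$. Replacing the piece shows that the entry also belongs to $\mathcal L^-$. ∎

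## 4. Lower bounds.

The *OMv conjecture* [14] concerns an $n$-by-$n$ Boolean matrix and $n$ Boolean vectors that arrive one at a time. Each Boolean product must be returned before the next vector arrives. The conjecture states that for no $\eta>0$ can this be done in total time $O(n^{3-\eta})$ with error probability at most $1/3$. Certain hinted variants were recently refuted [2], but to our knowledge the conjecture itself remains open (see [1]). We use it through the following standard blocking argument [14].

**LEMMA 4.1.** *Suppose that, for some $0<\eta\le1$, an $r$-by-$r$ Boolean matrix can be multiplied online by any number $n$ of vectors in time $r^{O(1)}+O(nr^{2-\eta})$, with each output entry correct with probability at least $2/3$. Then the OMv conjecture is false.*

*Proof.* Choose $r=\lceil n^\alpha\rceil$ with $\alpha>0$ so small that the term $r^{O(1)}$ is $O(n)$. Split an $n$-by-$n$ matrix into $r$-by-$r$ blocks. Run $O(\log n)$ independent copies of the algorithm on each block, and take majorities. The total time is $O(n^3r^{-\eta}\log n)$. ∎

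### 4.1. A family of forests.

Let $\mathbf B=(B_{ab})$ be an $r$-by-$r$ Boolean matrix, and let $c$ and $q$ be positive integers. The vertices form $r$ consecutive blocks. Block $b$ contains, in this order:

1. the *gates* $g_{1b},\dots,g_{rb}$, followed by a vertex $z_b$;
2. for each $a$, a path $Y_{ab}$ of $c$ vertices;
3. a path $Q_b$ of $q$ vertices;
4. $rc$ *leaves*, one attached to each vertex of each $Y_{ab}$.

Each path is numbered in increasing order. For $b<r$, join $g_{ab}$ to $g_{a,b+1}$ and $z_b$ to $z_{b+1}$. Join $g_{ab}$ to the first vertex of $Y_{ab}$ when $B_{ab}=1$.

Two kinds of edges vary. *Switch* $b$ joins $z_b$ to the first vertex of $Q_b$, and *link* $a$ joins $g_{a1}$ to $z_1$. Let $G(a,\mathbf x)$ contain link $a$, no other link, and the switches $b$ with $x_b=1$. It is a forest of degree at most three, with

$$m=r(r+1+2rc+q).$$

**LEMMA 4.2.** *Let $c\ge6$ and $q=rc^2$. Then $r^2c^2\le m\le2r^2c^2$. In $G(a,\mathbf x)$, we have $|\mathcal L|\le10m$ if $(\mathbf{Bx})_a=0$, and $|\mathcal L|\ge cm/(2r)$ if $(\mathbf{Bx})_a=1$.*

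*Proof.* The paths $Q_b$ have $r^2c^2$ vertices in all, and there are at most $3r^2c$ others. This gives the bounds on $m$.

By (3.1), $|\mathcal L_j|-1$ is at most the number of edges $\{y,y'\}$ with $y\le j<y'$ in the connected component of $G$ containing $j$. Let $j$ lie in block $b$. Its component contains at most one path of gates and at most one of the paths $Y_{1b},\dots,Y_{rb}$. So the edges in question comprise at most:

- one edge of a path of gates, one edge between the $z$'s, and the link;
- one edge leading into or along $Q_b$;
- one edge leading into or along a $Y$ path, and $c$ edges to leaves.

Hence $|\mathcal L_j|\le c+6\le2c$.

If $j\in Q_b$, then neither the link nor an edge into or along a $Y$ path is counted. The edges to leaves are counted only if $x_b=B_{ab}=1$. Consequently, when $(\mathbf{Bx})_a=0$,

$$|\mathcal L|\le4r^2c^2+2c\cdot3r^2c\le10m.$$

Suppose instead that $x_b=B_{ab}=1$. Each $j\in Q_b$ is joined to every vertex of $Y_{ab}$ through $z_b,\dots,z_1,g_{a1},\dots,g_{ab}$, using only vertices at most $j$. Thus $\mathcal L_j$ contains the $c$ leaves of $Y_{ab}$, and $|\mathcal L|\ge qc=rc^3\ge cm/(2r)$. ∎

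In the first case the ordering is within a factor of ten of the best possible. The next proof therefore shows that it is hard even to notice when a good ordering has become a poor one.

### 4.2. Reductions.

**THEOREM 4.3.** *Assume the OMv conjecture, and fix $0\le\delta<1/4$, $\gamma\ge1$, and $\eta>0$.*

(a) *No algorithm estimates $|\mathcal L|$ within a factor $\gamma m^\delta$ in amortized time $O(m^{1/4-\delta-\eta})$.*

(b) *No algorithm computes $|\mathcal L|$ exactly in amortized time $O(m^{1/2-\eta})$.*

*Both statements hold even if $G$ is always a forest of degree at most three, the modifications are fixed in advance, and each answer need only be correct with probability $2/3$.*

*Proof.* We may assume that $\eta$ is small. Given $\mathbf B$, insert the fixed edges of section 4.1. When $\mathbf x$ arrives, set the switches. Then, for each $a$, insert link $a$, read the answer, and delete the link. This uses at most $3r$ modifications per vector.

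For (a), let $\rho=\gamma m^\delta$, $q=rc^2$, and

$$c=\left\lceil(41\gamma^2r^{1+4\delta})^{1/(1-4\delta)}\right\rceil.$$

Since $m\le2r^2c^2$, we have $20r\rho^2\le40\gamma^2r^{1+4\delta}c^{4\delta}<c$. By Lemma 4.2, a correct estimate exceeds $10\rho m$ exactly when $(\mathbf{Bx})_a=1$. Also $m=\Theta(r^{4/(1-4\delta)})$, so $r=\Theta(m^{1/4-\delta})$. The time per vector is thus $O(r^{2-\eta'})$ for some $\eta'>0$, and Lemma 4.1 applies.

For (b), take $c=q=1$, so that $m=\Theta(r^2)$. Write $y_{ab}$ and $q_b$ for the single vertices of $Y_{ab}$ and $Q_b$. With link $a$ present, inserting switch $b$ has the following effects, whatever the other switches are:

- It adds $q_b$ to column $z_b$.
- If $b<r$, it adds $z_{b+1}$ and $g_{a,b+1}$ to column $q_b$.
- If $B_{ab}=1$, it adds $q_b$ to column $y_{ab}$ and the leaf of $y_{ab}$ to column $q_b$.

Nothing else changes, by (3.1). Hence

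$$|\mathcal L|=\varphi_a+\sum_{b\le r}x_b+2\sum_{b<r}x_b+2\sum_{b\le r}B_{ab}x_b,$$

where $\varphi_a$ is the size of the factor for $G(a,\mathbf 0)$ and can be computed beforehand. The exact size reveals $(\mathbf{Bx})_a$, and Lemma 4.1 applies again. ∎

The construction also gives a smaller bound that needs no conjecture. Ko [16, Theorem 1.1] considers $r$ freely preprocessed subsets of $\{1,\dots,r\}$, insertions into one further set, and a final query asking whether that set meets a specified subset. He proves that a deterministic structure with $\Theta(\log r)$-bit cells needs $\Omega((\log r/\log\log r)^2)$ memory probes for some insertion or query.

**COROLLARY 4.4.** *Fix $\gamma\ge1$ and $0\le\delta<1/4$. A deterministic algorithm that estimates $|\mathcal L|$ within a factor $\gamma m^\delta$ takes worst-case time $\Omega((\log m/\log\log m)^2)$ per modification, even on forests of degree three.*

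*Proof.* Use the graph from part (a), with the subsets as the rows of $\mathbf B$. Inserting a new element inserts a switch, and the query inserts a link. Finally, $\log m=\Theta(\log r)$. ∎

We next consider listing the changes. Let $\Delta$ be the total number of times an entry enters or leaves the pattern during $t$ modifications. With the skipping rule that follows Lemma 4.2 of [7], the symbolic algorithms of that paper take time $O(m(t+\Delta))$. Indeed, they spend constant time at each node of the path, plus $O(m)$ time for the first node and for the old and new parent of each changed column.

**PROPOSITION 4.5.** *Assume the OMv conjecture, and fix $\eta>0$. On graphs of unrestricted degree, no algorithm lists the changes to the pattern in total time $m^{O(1)}+O(m^{1-\eta}(t+\Delta))$, even with overall error probability $1/3$.*

*Proof.* Take vertices $s_1<\dots<s_r<z<y_1<\dots<y_r$. Make the $y_a$ a clique, and join $s_b$ to $y_a$ when $B_{ab}=1$. Given $\mathbf x$, insert the edges $\{s_b,z\}$ with $x_b=1$. Then $\mathcal L_z=\{z\}\cup\{y_a:(\mathbf{Bx})_a=1\}$. Read off the product and delete these edges. The columns $y_a$ are full and never change. Each vector therefore causes at most $2r$ modifications and $4r$ changes, and Lemma 4.1 applies. ∎

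## 5. Estimating the size of the factor.

Fix $k$ and $0<\epsilon\le1$. In this section $G$ always has degree at most $k$, $m$ is large, and $1\le\rho\le m^{1/4}$.

The algorithm is built from *detectors*. A detector has a target $T\ge m$. After each modification it is either quiet or alarmed, and it is noticeably more likely to be quiet when $|\mathcal L|\le T$ than when $|\mathcal L|\ge(1+\epsilon)^4\rho^2T$. Put

$$p=\frac1{\rho^2T},\qquad K=\left\lceil\frac{m^{1/4}}\rho\right\rceil,\qquad X=\lceil20kK\log_2m\rceil.$$

Divide $1,\dots,m$ into at most $K$ intervals, called *slabs*, of length at most $2m/K$.

We use Chernoff's bound in this form: a sum of independent zero-one variables with mean at most $\lambda/6$ reaches $\lambda$ with probability at most $2^{-\lambda}$. Rounding the probabilities below to $O(\log m)$ bits has a negligible effect.

### 5.1. Witnesses.

Let $\mathcal Y$ consist of the powers of $1+\epsilon$ from $(1+\epsilon)^{-1}$ to the first that is at least $m$. Let $s=\Theta(\epsilon^{-2}\log m)$, with a sufficiently large constant. At the outset, a detector makes the following independent choices.

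1. Each pair $(i,j)$ with $i>j$ in one slab is *sampled* with probability $1-e^{-p}$.
2. For each $y\in\mathcal Y$, there are $s$ sets $\mathcal R_{y,1},\dots,\mathcal R_{y,s}$. Each contains each row with probability $1-2^{-1/y}$.
3. Each column $j$ draws $y_j\in\mathcal Y\cup\{\infty\}$, with $\Pr[y_j\le y]=1-e^{-py}$ for $y\in\mathcal Y$.
4. With probability $1-e^{-pm}$, the detector is alarmed forever. This accounts for the diagonal.

The detector is also alarmed forever if some row $i$ occurs in more than $X/(2k)$ sampled pairs $(i,j)$. The expected number for a row is at most $pm\le1$, so this has probability $O(1/m)$.

Let $\mathcal F_j$ be the part of $\mathcal L_j$ in slabs after that of $j$. Column $j$ is *$y$-large* if $\mathcal F_j$ meets at least $\lceil s/2\rceil$ of the sets $\mathcal R_{y,l}$. It is a *near witness* if $i\in\mathcal L_j$ for some sampled pair $(i,j)$. It is a *far witness* if $y_j<\infty$ and it is $y_j$-large. Once the choices are made, whether $j$ is a witness depends only on $\mathcal L_j$.

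**LEMMA 5.1.** *For any fixed graph, the probability that there is no witness and the detector is not alarmed forever lies between*

$$e^{-(1+\epsilon)p|\mathcal L|}-O(1/m)\quad\text{and}\quad e^{-p|\mathcal L|/(1+\epsilon)^2}+O(1/m).$$

*Proof.* Put $f_j=|\mathcal F_j|$. A set $\mathcal R_{y,l}$ meets $\mathcal F_j$ with probability $1-2^{-f_j/y}$. By Hoeffding's inequality, with probability $1-O(1/m)$ the following holds for all $j$ and $y$: column $j$ is $y$-large if $y\le f_j/(1+\epsilon)$, and it is not $y$-large if $y\ge(1+\epsilon)f_j$. Condition on sets with this property.

If $f_j\ge1$, then $\mathcal Y$ has an element between $f_j/(1+\epsilon)^2$ and $f_j/(1+\epsilon)$. The probability that $j$ is not a far witness therefore lies between $e^{-(1+\epsilon)pf_j}$ and $e^{-pf_j/(1+\epsilon)^2}$. This also holds when $f_j=0$. These events are independent for different $j$.

Independently of them, choices 1 and 4 give neither a near witness nor an alarm with probability $e^{-p(|\mathcal L|-\sum_jf_j)}$. Multiplying proves the lemma. ∎

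### 5.2. Clusters.

Give the edge $\{x,y\}$ weight $\max\{x,y\}$, with ties broken in a fixed way. We maintain the minimum spanning forest of $G$ deterministically, in $O(\log^4m)$ amortized time per modification [15]. A modification inserts and deletes $O(1)$ forest edges. By the minimax property of this forest, $\beta(x,y)$ is the largest vertex on the forest path from $x$ to $y$.

We use the *top trees* of Alstrup et al. [3]. A *cluster* is a subtree with at least one edge and at most two *boundary vertices*, which are its vertices incident to forest edges outside it. A top tree is a binary tree of clusters. Its leaves are the edges and its root is a whole tree of the forest. Each other node is the union of its two children, which share exactly one vertex.

Top trees of height $O(\log m)$ can be maintained deterministically by replacing $O(\log m)$ clusters for each change of a forest edge. At the same cost, a chosen vertex can be *exposed*, that is, treated as a boundary vertex of every cluster containing it. Since the degree is bounded, each vertex lies in $O(\log m)$ clusters.

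For a set $\mathcal S$ of vertices, define

$$\alpha(u,\mathcal S)=\min_{x\in\mathcal S}\beta(u,x),\qquad\omega(u,\mathcal S)=\max\,(\mathcal S\cap\mathcal P(u)).$$

Here an empty minimum is $\infty$ and an empty maximum is $0$.

**LEMMA 5.2.** *There is a structure that supports changes of forest edges, insertions and deletions in $\mathcal S$, and evaluation of $\alpha(u,\mathcal S)$, $\omega(u,\mathcal S)$, and $\beta(u,v)$, each in $O(\log m)$ time.*

*Proof.* Path maxima, and hence $\beta$, are a standard application of top trees [3]. Each cluster $C$ stores $\beta$ between its boundary vertices. For each boundary vertex $a$, it also stores $\alpha(a,\mathcal S\cap C)$ and $\omega(a,\mathcal S\cap C)$.

Let $C$ have children $C_1\ni a$ and $C_2$, sharing the vertex $z$. For $x\in C_2$,

$$\beta(a,x)=\max\{\beta(a,z),\beta(z,x)\}. \tag{5.1}$$

So $C_2$ contributes $\max\{\beta(a,z),\alpha(z,\mathcal S\cap C_2)\}$ to the minimum. By Proposition 3.1, it contributes $\omega(z,\mathcal S\cap C_2)$ to the maximum if that value is at least $\beta(a,z)$, and nothing otherwise. Each cluster is thus computed in constant time. A query exposes $u$ and reads the root, and a change in $\mathcal S$ recomputes the clusters containing that vertex. ∎

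We call this structure a *monitor* for $\mathcal S$. A detector can afford $\tilde O(K)$ monitors. We will see that this suffices for the far witnesses. There are too many sampled pairs to monitor them one by one, so we group them by clusters.

For this purpose we keep separate top trees in which no vertex is exposed. Their shape depends only on the sequence of modifications. For a cluster $C$ and a vertex $a\in C$, define the *list*

$$\mathcal J(C,a)=\{j:\ \text{for some sampled }(i,j),\ i\text{ has a neighbor }x\in C\text{ with }\beta(a,x)\le j\}.$$

Neighbors are taken in $G$. In the situation of (5.1),

$$\mathcal J(C,a)=\mathcal J(C_1,a)\cup\{j\in\mathcal J(C_2,z):j\ge\beta(a,z)\}. \tag{5.2}$$

A cluster is *heavy* if it has a heavy child, or if the list of one of its boundary vertices has more than $X$ elements. Otherwise it is *light*, and we store the lists of its boundary vertices. Unless the detector is alarmed forever, every single edge is light, since its two ends have at most $2k$ neighbors. The *frontier* is the set of light children of heavy clusters.

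**LEMMA 5.3.** *There is a number $Z=O(K\log m)$ with the following property. At any given step with $|\mathcal L|\le T$, the frontier has at most $Z$ clusters with probability $1-O(1/m)$.*

*Proof.* Fix a cluster $C$ and a boundary vertex $a$. For each $j$, let $\mathcal V_j$ be the set of $i>j$ in the slab of $j$ that have a neighbor $x\in C$ with $\beta(a,x)\le j$. Let $w_b$ be the largest $|\mathcal V_j|$ for $j$ in slab $b$. The size of $\mathcal J(C,a)$ is at most the number of sampled pairs $(i,j)$ with $i\in\mathcal V_j$. The mean of that number is at most

$$p\,\frac{2m}K\sum_bw_b\le\frac{2pm}{\sqrt K}\Big(\sum_bw_b^2\Big)^{1/2}.$$

There are $O(m)$ choices of $(C,a)$, and they do not depend on the sampling. By Chernoff's bound, with probability $1-O(1/m)$ every $(C,a)$ with $|\mathcal J(C,a)|>X$ has mean greater than $X/6$, and hence satisfies

$$\sum_bw_b^2\ge\frac{KX^2}{144p^2m^2}. \tag{5.3}$$

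Any two elements of $\mathcal V_j$ are joined through vertices at most $j$. So $\mathcal V_j$ indexes a full triangle of $\mathbf L$, diagonal included. Choosing a largest $\mathcal V_j$ in each slab gives at least $\frac12\sum_bw_b^2$ distinct entries of $\mathbf L$, which we charge to $C$. The row index of each of these entries has a neighbor in $C$.

Consider the heavy clusters that have no heavy child. They are edge-disjoint, and each satisfies (5.3) for some $a$. A row has at most $k$ neighbors, and each neighbor lies in at most $k$ edge-disjoint clusters. So no entry is charged more than $k^2$ times, and the number of these clusters is at most

$$\frac{288k^2p^2m^2|\mathcal L|}{KX^2}\le\frac{288k^2m}{\rho^4K^3}\le288k^2K.$$

Here we used $|\mathcal L|\le T$, $T\ge m$, $X\ge K$, and $K^4\ge m/\rho^4$. Every heavy cluster is one of these or lies above one. The height is $O(\log m)$, and each heavy cluster has at most two children. ∎

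### 5.3. The detector.

For each slab $b$, each $y\in\mathcal Y$, and each $l\le s$, the detector keeps monitors for

$$\mathcal C_{b,y}=\{j\text{ in slab }b:y_j=y\},$$

$$\mathcal S_{b,y,l}=\{x:x\text{ has a neighbor in }\mathcal R_{y,l}\text{ that lies after slab }b\}.$$

It also keeps a pool of $2Z$ monitors. Whenever the frontier has at most $Z$ clusters, each list of a frontier cluster is held in one of them. In that state, the following algorithm can be run.

**ALGORITHM 1** (does $\mathcal P(u)$ contain a witness?).

> **if** $u$ is isolated **then return** no
>
> *Case 1: far witnesses*
> **for** each slab $b$ and each $y\in\mathcal Y$ **do**
> &emsp; $\theta=$ the $\lceil s/2\rceil$th smallest of the $s$ numbers $\alpha(u,\mathcal S_{b,y,l})$
> &emsp; **if** $\omega(u,\mathcal C_{b,y})\ge\theta$ **then return** yes
> **end for**
>
> *Case 2: near witnesses found in the frontier*
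> **for** each frontier cluster $C$ and each boundary vertex $a$ of $C$ **do**
> &emsp; **if** $\omega(u,\mathcal J(C,a))\ge\beta(u,a)$ **then return** yes
> **end for**
>
> *Case 3: near witnesses found close to $u$*
> choose a forest edge $e$ at $u$, and let $C_0$ be the highest light cluster containing $e$
> **if** $\mathcal J(e,u)$ meets $\mathcal P(u)$ **then return** yes
> **for** each sibling $C$ of a cluster that contains $e$ and is strictly below $C_0$ **do**
> &emsp; **for** each boundary vertex $a$ of $C$ and each $j\in\mathcal J(C,a)$ **do**
> &emsp;&emsp; **if** $j\ge\beta(u,a)$ and $j\ge\beta(u,j)$ **then return** yes
> &emsp; **end for**
> **end for**
> **return** no
>
> **end Algorithm 1**

**LEMMA 5.4.** *Algorithm 1 is correct and takes time $\tilde O(K)$.*

*Proof.* Let $j\in\mathcal P(u)$ lie in slab $b$. By (3.1), $\mathcal F_j$ meets $\mathcal R_{y,l}$ exactly when $\alpha(u,\mathcal S_{b,y,l})\le j$. Thus $j$ is $y$-large exactly when $j\ge\theta$, and Case 1 decides whether $\mathcal P(u)$ contains a far witness.

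Suppose Case 2 or 3 returns yes. It has found $j\in\mathcal P(u)$ and a sampled pair $(i,j)$ such that $i$ has a neighbor $x$ with $\beta(u,x)\le j$. By (3.1), $j$ is a near witness.

Conversely, a near witness $j\in\mathcal P(u)$ comes with such an $i$ and $x$. The tree containing $u$ is covered by $e$, the siblings examined in Case 3, and frontier clusters other than $C_0$. If $x$ is an end of $e$, then $j\in\mathcal J(e,u)$. Otherwise $x$ lies in one of the other covering clusters $C$, which does not contain $e$. The first vertex $a$ of $C$ on the forest path from $u$ to $x$ is then a boundary vertex. Both $\beta(u,a)$ and $\beta(a,x)$ are at most $j$. Hence $j\in\mathcal J(C,a)$, and the test for $(C,a)$ succeeds.

Cases 1 and 2 make $\tilde O(K)$ queries to monitors. Case 3 scans $O(\log m)$ lists of length at most $X$. ∎

It remains to decide which paths to search. The detector keeps a set of *pending* vertices, with the invariant that every witness has a pending descendant. Initially there are no edges and no witnesses. After each modification, the detector proceeds as follows.

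1. It brings the forest, the lists, and the monitors up to date. It makes both ends of the modified edge pending.
2. If the frontier has more than $Z$ clusters, it is alarmed for this step.
3. Otherwise it applies Algorithm 1 to the pending vertices one at a time. A vertex with answer no ceases to be pending. At the first yes, the detector stops and is alarmed for this step. If no pending vertex remains, it is quiet.

To check the invariant, consider a witness that has neither end of the modified edge as a descendant. It had the same descendants and the same pattern before the modification, so it still has a pending descendant. Step 3 removes only vertices that are descendants of no witness. Thus a detector that reaches step 3 is quiet exactly when there is no witness.

**THEOREM 5.5.** *Fix $k$ and $\epsilon>0$, and let $1\le\rho\le m^{1/4}$. There is a randomized algorithm with the following property. Take any sequence of $t$ modifications that keeps the degree at most $k$ and is independent of the random choices. The total time is*

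$$\tilde O\big((m+t)\,m^{1/4}/\rho\big),$$

*and each estimate of $|\mathcal L|$ is within a factor $(1+\epsilon)\rho$ with probability at least $1-1/m$.*

*Proof.* We first bound the time of one detector. Initialization takes $\tilde O(mK)$ time, the sampled pairs being generated from the geometric gaps between them. A modification makes $O(1)$ changes to each of $\tilde O(K)$ monitors. It also replaces or recomputes $O(\log m)$ clusters, including those that contain an end of the modified edge. By (5.2), each of these costs $O(X)$.

Only those clusters and their children can enter or leave the frontier or have their lists changed. A pool monitor is emptied when its list changes or leaves the frontier. New lists are loaded at the next step at which the frontier has at most $Z$ clusters. Loading and emptying cost $\tilde O(X)$ per list, which we charge to the modification that put the list in the frontier.

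Algorithm 1 answers no at most $2t$ times and yes at most $t$ times. The total time of a detector is therefore $\tilde O((m+t)K)$.

By Lemmas 5.1 and 5.3,

$$\Pr[\text{quiet}]\ge e^{-(1+\epsilon)}-O(1/m)\qquad\text{if }|\mathcal L|\le T,$$

$$\Pr[\text{quiet}]\le e^{-(1+\epsilon)^2}+O(1/m)\qquad\text{if }|\mathcal L|\ge(1+\epsilon)^4\rho^2T.$$

Use the targets $T=m,(1+\epsilon)m,\dots$, up to the first that is at least $m^2$. Run $\Theta(\epsilon^{-2}\log m)$ independent detectors for each. *Accept* a target if the fraction of its detectors that are quiet exceeds the midpoint of $e^{-(1+\epsilon)}$ and $e^{-(1+\epsilon)^2}$.

By Hoeffding's inequality, with probability at least $1-1/m$ every target with $|\mathcal L|\le T$ is accepted and no target with $|\mathcal L|\ge(1+\epsilon)^4\rho^2T$ is accepted. Since $|\mathcal L|\ge m$, the least accepted target $T^*$ then satisfies

$$T^*/(1+\epsilon)\le|\mathcal L|<(1+\epsilon)^4\rho^2T^*.$$

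The estimate $\rho T^*$ is within a factor $(1+\epsilon)^4\rho$. Rescaling $\epsilon$ completes the proof. ∎

## 6. Modifying the symbolic factors.

We now maintain the pattern itself, again for degree at most a fixed $k$. To see what can be gained, let $m=2n+1$, let $2,\dots,n+1$ be a path, and attach the leaf $j+n$ to each vertex $j$ of that path. Inserting $\{1,2\}$ creates one entry. Yet the new path has $m$ nodes, and its columns hold $\Theta(m^2)$ entries.

### 6.1. Differences of columns.

Let $\operatorname{Diff}(a;b_1,\dots,b_s)$ be the set of rows $i>\max\{a,b_1,\dots,b_s\}$ that lie in $\mathcal L_a$ and in none of $\mathcal L_{b_1},\dots,\mathcal L_{b_s}$. These queries take the place of the multiplicities in [7].

**LEMMA 6.1.** *Suppose that the changes to the pattern are supplied after each modification. Then queries with $s\le k$ can be answered in time $O(\log^{k+2}m)$ plus the size of the output. The total maintenance time is $O((m+t+\Delta)\log^{k+2}m)$.*

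*Proof.* Write the elimination forest as a sequence of parentheses, so that the descendants of $j$ occupy an interval $I_j$. Represent row $i$ by a point with $k+1$ coordinates. The first is $i$, and the others are the positions of its smaller neighbors, padded with zeros. By (3.1), for $i>j$ we have $i\in\mathcal L_j$ exactly when one of the last $k$ coordinates lies in $I_j$.

The ends of the intervals in a query cut the line into at most $2k+3$ pieces. So the answer is the set of points in a disjoint union of at most $(2k+3)^k$ boxes. A dynamic range tree [19] inserts or deletes a point in $O(\log^{k+1}m)$ amortized time, and reports a box in that time plus the output size.

One change of parent can move many points. However, a point computed from an *old* forest, used with the intervals of that old forest, remains correct for as long as the pattern of its row is unchanged.

We therefore distribute the rows among levels $l=0,\dots,\lceil\log_2m\rceil$, with at most $2^l$ rows in level $l$. Initially all are in the top level. Each level has its own range tree and its own copy of the forest, frozen at its last rebuilding. The copy is a balanced tree of parentheses, in which finding a position or moving a subtree takes $O(\log m)$ time. A query consults every level.

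After a modification that changes some rows, remove those rows from their levels. Find the least $l$ such that they, together with the rows in levels $0,\dots,l$, number at most $2^l$. Bring the forest of level $l$ up to date, and rebuild that level with all these rows, emptying the lower levels.

By the minimality of $l$, at least half of the rows processed have just changed or are moving to a higher level. A row moves up $O(\log m)$ times between its changes, so the rebuilding cost is as claimed. There are at most $\Delta$ changes of parent, and each is replayed at most once per level. They can be replayed in any order, since a parent always exceeds its child. ∎

### 6.2. The algorithm.

Let $\mathcal D_j$ be the set of rows that enter or leave column $j$, taken to be empty for columns not visited. Let $\overline{\mathcal N}_j$ be the set of larger neighbors of $j$ in the new graph. Columns are stored in balanced search trees. The structure of Lemma 6.1 describes the old pattern until the last line.

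**ALGORITHM 2** (symbolic update or downdate for $\{u,v\}$, $u<v$).

> $j=u$
> **while** $j\ne0$ **do**
> &emsp; let $c_1,\dots,c_s$ be the children of $j$ in the new tree
> &emsp; *Case 1: update*
> &emsp;&emsp; $\mathcal U=\overline{\mathcal N}_j\cup\bigcup_l\big(\mathcal D_{c_l}\cup\operatorname{Diff}(c_l;j)\big)$
> &emsp;&emsp; $\mathcal D_j=\{i\in\mathcal U:i>j,\ i\notin\mathcal L_j\}$
> &emsp; *Case 2: downdate*
> &emsp;&emsp; $\mathcal U=\operatorname{Diff}(j;c_1,\dots,c_s)\cup\bigcup_l\mathcal D_{c_l}$
> &emsp;&emsp; $\mathcal D_j=\{i\in\mathcal U\cap\mathcal L_j:i>j,\ i\notin\overline{\mathcal N}_j,\ i\notin\overline{\mathcal L}_{c_l}\text{ for all }l\}$
> &emsp; **if** $\mathcal D_j=\emptyset$ **then exit** the loop
> &emsp; apply $\mathcal D_j$ to column $j$, find $\overline\pi(j)$, and adjust the lists of children
> &emsp; $j=\overline\pi(j)$ for an update, and $j=\pi(j)$ for a downdate
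> **end while**
> pass the changes to the structure of Lemma 6.1
>
> **end Algorithm 2**

**THEOREM 6.2.** *For fixed $k$, Algorithm 2 deterministically maintains the pattern and the elimination forest of a graph of degree at most $k$. It lists all $\Delta$ changes caused by $t$ modifications in total time $O((m+t+\Delta)\log^{k+2}m)$.*

*Proof.* By Proposition 3.2, the algorithm follows the correct path and may stop at the first unchanged column. When it reaches $j$, all earlier columns are final, so the new children of $j$ are known. There are at most $k$ of them, because their subtrees are disjoint and each contains a neighbor of $j$. We use the usual recurrence [17]

$$\overline{\mathcal L}_j=\{j\}\cup\overline{\mathcal N}_j\cup\bigcup_l\big(\overline{\mathcal L}_{c_l}\setminus\{c_l\}\big).$$

In an update, $\overline{\mathcal L}_c=\mathcal L_c\cup\mathcal D_c$. So every new entry of column $j$ lies in $\mathcal U$, and every $i>j$ in $\mathcal U$ lies in $\overline{\mathcal L}_j$.

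In a downdate, a lost entry of column $j$ belongs to no $\overline{\mathcal L}_{c_l}$. Either it belonged to no $\mathcal L_{c_l}$, or it lies in some $\mathcal D_{c_l}$. In both cases it lies in $\mathcal U$, and the recurrence justifies the test applied to it.

At most $t+\Delta$ columns are visited, each with at most $k$ queries. Every row returned by a query at column $j$ lies in $\mathcal D_j\cup\overline{\mathcal N}_j$. Each set $\mathcal D_c$ is scanned at most once, at the new parent of $c$. Thus $O(t+\Delta)$ candidates are tested in all, at a cost of $O(\log m)$ each. Lemma 6.1 gives the stated bound. ∎

## 7. Summary.

For matrices of bounded degree under a fixed ordering, and assuming the OMv conjecture, the exponent for estimating the size of a modified Cholesky factor within a factor $O(m^\delta)$ is exactly $1/4-\delta$, for $0\le\delta<1/4$. For the same matrices, the pattern can be maintained at polylogarithmic amortized cost per change. For unrestricted matrices, the same conjecture shows that the per-change exponent of Davis and Hager cannot be lowered.

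These results concern the symbolic factorization only and do not shorten the numerical update. The algorithms have not been implemented, and their logarithmic factors are large.

Three questions remain open. The charging argument in Lemma 5.3 uses the degree bound, and we do not know whether the exponent $1/4$ can be attained for every matrix with $O(m)$ nonzeros. We also do not know whether it can be attained deterministically. Finally, for the exact size at bounded degree, a gap remains between the conditional lower bound $m^{1/2-o(1)}$ and recomputation in almost linear time.
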